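\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\numberwithin{equation}{section}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\DA}{\mathcal D(A)}

\title[A Brjuno condition for null controllability]{Failure of the linear test and a Brjuno condition for the null controllability of the semilinear heat equation with nonlocal boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The linear test for null controllability fails for the equation $y_t=y''+y^2$ on $(0,\pi)$, with control $y(t,0)$ and the nonlocal condition $\int_0^\pi y\,dx+\int_0^{\theta\pi}y\,dx=0$. Let $q_j$ be the continued fraction denominators of the irrational number $\theta\in(0,1)$. The linearized equation is null controllable in every time if and only if $q_j^{-2}\log q_{j+1}\to0$. The semilinear equation is locally null controllable if and only if $\sum q_j^{-2}\log q_{j+1}<\infty$; otherwise no nonzero state can be driven to zero in any time.

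We also prove a general criterion for parabolic systems whose resolvent has singular values $O(n^{-b})$, $b>1$, as happens in one space dimension. Local null controllability under all perturbations of order greater than one, nonlocal and time-dependent ones included, is equivalent to the convergence of a series built from the Kalman matrices of the spectral truncations.
\end{abstract}

\maketitle

\section{Presentation of the problem}

We study the controlled semilinear heat equation
\begin{equation}\label{heat}
\left\{\begin{array}{l}
y_t(t,x)-y''(t,x)-cy(t,x)=f(t,x,y(t,x)),\quad t>0,\ x\in(0,\pi),\\[1mm]
Vy(t)=u(t),\quad Uy(t)=0,\quad t>0,\\[1mm]
y(0,x)=y_o(x),\quad x\in(0,\pi).
\end{array}\right.
\end{equation}
Here $c\in\mathbb R$, $u$ is the control, and
$$Vy=\int_0^\pi[y\,dh_1+y'dh_2],\qquad Uy=\int_0^\pi[y\,dh_3+y'dh_4],$$
with $h_1,\dots,h_4$ of bounded variation. The function $f$ is measurable, uniformly Lipschitz in $y\in[-1,1]$, and $|f(t,x,y)|\le C|y|^m$ for some $m>1$. Data, states and controls are real.

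Integral conditions for the heat equation were studied by Cannon \cite{Ca}. Munteanu \cite{Mu} posed the stabilization problem for \eqref{heat}. For $Uy=y'(0)+y'(\pi)+\alpha y(\pi)$, he designed a finite-dimensional feedback which gives the linear equation any prescribed exponential decay, and he applied the same feedback to small solutions of the semilinear equation.

We ask when the semilinear equation can be brought exactly to rest. The expected answer is the \emph{linear test}: if the linearized equation is null controllable in every time, then small states of the nonlinear equation can be steered to zero. This is true in finite dimension \cite{Co}. For parabolic equations it has been justified by Carleman estimates \cite{FI}, by the source term method \cite{LTT,BM}, and by iteration in time \cite{Ma,XXZ}. These arguments use a quantitative hypothesis, typically a control cost $\exp(CT^{-\sigma})$ in time $T$, or an overshoot $\exp(C\rho^{s})$, $s<1$, for the decay rate $\rho$. The quadratic obstructions of \cite{BM}, on the other hand, concern systems whose linearization is not controllable.

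We show that the test can fail and we find the exact threshold. The clearest case is
\begin{equation}\label{model}
\left\{\begin{array}{l}
y_t-y''-cy=|y|^m,\quad t>0,\ x\in(0,\pi),\\[1mm]
y(t,0)=u(t),\quad \int_0^\pi y(t,x)dx+\int_0^{\theta\pi}y(t,x)dx=0,
\end{array}\right.
\end{equation}
where $\theta\in(0,1)$ is irrational, with convergents $p_j/q_j$. By Theorem \ref{t3}, the linearized equation is null controllable in every time if and only if $q_j^{-2}\log q_{j+1}\to0$. Equation \eqref{model} itself is locally null controllable, for compatible data small in $H^2$, if and only if
\begin{equation}\label{brjuno}
\sum_j\frac{\log q_{j+1}}{q_j^2}<\infty .
\end{equation}
If the series diverges, no nonzero solution vanishes in finite time, whatever the control. Thus the linear test fails, already for the nonlinearity $y^2$, when $\theta$ is given by
\begin{equation}\label{theta}
q_{-1}=0,\quad q_0=1,\quad q_{j+1}=2\big\lceil e^{q_j^2/(j+1)}\big\rceil q_j+q_{j-1}.
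\end{equation}
We do not know of an earlier example of such a failure for a heat equation with polynomial nonlinearity. The result parallels the theorem of Brjuno and Yoccoz \cite{Yo} on the linearization of $e^{2\pi i\theta}z+z^2$, where the series is $\sum q_j^{-1}\log q_{j+1}$.

Behind \eqref{brjuno} lies a general criterion, Theorem \ref{t1}. It covers, for instance, all generators of analytic semigroups on $L^2(0,\pi)^n$ with domain in $H^2$, with boundary or distributed controls. No basis of eigenfunctions and no spectral gap is needed. For \eqref{heat}, under a resolvent bound expressing parabolicity, it becomes an explicit condition on $U$ alone (Theorem \ref{t2}). When it holds, small compatible data are brought to rest in any prescribed time by a sampled feedback
$$u(t)=\int_0^\pi w(t,x)y(t_k,x)dx,\qquad t_k\le t<t_{k+1},$$
which depends on $f$ only through $m$. In the general criterion, necessity is proved with a nonlocal quadratic term $\|y\|^2g(t,x)$. We prove it with a pointwise nonlinearity for \eqref{model} and, in Section \ref{s4}, for a purely local problem.

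The sufficiency proof refines the iteration of Lebeau and Robbiano \cite{LR} and of Coron and Nguyen \cite{CN}; see \cite{DM} for a logarithmic refinement in the linear case. We group eigenvalues in blocks, in the spirit of \cite{BBM}, and build linear null controls by flatness, as in \cite{MRR}. The main new point is the obstruction. A nonlinearity of one sign keeps feeding the modes on which the control acts weakly. Each such mode delays the extinction of the solution, and the delays add up. In the linear equation only their upper limit matters.

\section{Finite-time stabilization of an abstract parabolic equation}

Let $H$ and $E$ be real Hilbert spaces, complexified when needed. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for their norms and scalar products, and $C$ for constants which may change from line to line. Let $A$ be a closed operator on $H$, not necessarily densely defined, and $R(\lambda)=(\lambda-A)^{-1}$. Let $Y$ be a Banach space with continuous inclusions $\DA\subset Y\subset H$. We assume the following.

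\begin{itemize}
\item[(H1)] For some $\kappa,\mu>0$, the spectrum of $A$ lies in the sector
$\Sigma=\{|\operatorname{Im}\lambda|<\kappa(\mu-\re\lambda)\}$, at distance at least $1$ from $\partial\Sigma$. For some $\gamma\in(0,1)$, we have $\|R(\lambda)\|_{H\to Y}\le C|\lambda|^{-\gamma}$ outside $\Sigma$.
\item[(H2)] The singular values of $R(\mu)$ satisfy $s_n\le Cn^{-b}$ for some $b>1$.
\end{itemize}

Given $D\in\mathcal L(E,Y)$, we consider
\begin{equation}\label{abs}
y_t=A(y-Du)+\mu Du+F(t,y),\qquad y(0)=y_o.
\end{equation}
A bounded control operator $B$ corresponds to $D=R(\mu)B$. For a boundary control, $D$ is the Dirichlet map. We say that $F:[0,\infty)\times Y\to H$ has \emph{order $m$} if it is measurable in $t$ and, on the unit ball of $Y$, it is uniformly Lipschitz and $\|F(t,y)\|\le C_F\|y\|_Y^m$.

By (H1), the operators $S(t)=\frac1{2\pi i}\int_{\partial\Sigma}e^{\lambda t}R(\lambda)d\lambda$, $t>0$, form a semigroup with Laplace transform $R(\lambda)$. Moreover, $\|S(t)\|_{H\to Y}\le Ce^{\mu t}t^{\gamma-1}$, and $S(t)y=y+\int_0^tS(s)Ay\,ds$ for $y\in\DA$; see \cite{PS}. For $u\in C^1$ with $u(0)=0$, equation \eqref{abs} means
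\begin{equation}\label{mild}
y(t)=S(t)y_o+Du(t)+\int_0^tS(t-s)\big[D(\mu u-u_t)(s)+F(s,y(s))\big]ds,
\end{equation}
and such solutions may be concatenated. Put $S(0)=I$. Set $|y|_*=\max_{0\le s\le1}\|S(s)y\|_Y$ if $s\mapsto S(s)y$ is continuous from $[0,1]$ to $Y$, and $|y|_*=\infty$ otherwise. Then
\begin{equation}\label{star}
|y|_*\le C\|y\|_{\DA},\qquad \Big|\int_0^tS(t-s)h(s)ds\Big|_*\le C\|h\|_{L^\infty(0,t;H)},\quad t\le1 .
\end{equation}

Let $\lambda_n$ be the eigenvalues of $A$, repeated by multiplicity and ordered by their distance to $\mu$. Weyl's inequality and (H2) give $|\mu-\lambda_n|^{-1}\le Cn^{-b}$. So there are $c_0\in(0,1)$ and $\rho_j\in[j,j+1)$, $j\ge1$, such that the boundary of
$$\Sigma_j=\Sigma\cap\{\re\lambda>-\rho_j\}$$
is at distance at least $c_0/j$ from the spectrum. Fix any such choice. Let $\Pi_j$ be the Riesz projection of $\Sigma_j$. Its range $H_j$ has dimension $N_j\le Cj^{1/b}$. Put $A_j=A|_{H_j}$ and $B_j=(\mu-A_j)\Pi_jD$. Projecting \eqref{abs}, we get
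\begin{equation}\label{ode}
(\Pi_jy)_t=A_j\Pi_jy+B_ju+\Pi_jF(t,y).
\end{equation}
We say that $y_o$ \emph{is steered to zero in time $T$} if there are $y$ and $u$, with $y$, $u$ and $F(\cdot,y)$ integrable on $(0,T)$, such that \eqref{ode} holds for all $j$, with $\Pi_jy(0)=\Pi_jy_o$ and $\Pi_jy(T)=0$. This weak definition makes the negative results stronger.

Introduce the Kalman operator and its smallest singular value,
$$\mathcal K_j=[B_j,A_jB_j,\dots,A_j^{N_j-1}B_j]:E^{N_j}\to H_j,\qquad
\sigma_j=\min_{\psi\in H_j,\ \|\psi\|=1}\|\mathcal K_j^*\psi\|,$$
with $\sigma_j=1$ if $N_j=0$. Finally, set
$$\omega_j=\max_{n\le j}\log^+(1/\sigma_n)\in[0,\infty].$$

We fix $a\in(1/b,1)$. The symbol $M_j$ stands for any factor $\exp(Cj^a)$, with $C$ independent of $j$. In particular $(Cj)^{CN_j}\le M_j$.

\begin{lemma}\label{l1}
Fix $C_1>0$. If $|\lambda|\le C_1j$ and $\dist(\lambda,\sigma(A))\ge1/(C_1j)$, then $\|R(\lambda)\|_{H\to\DA}\le M_j$, and
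\begin{equation}\label{CH}
(\lambda-A_j)^{-1}=\sum_{k<N_j}c_{jk}(\lambda)A_j^k,\qquad |c_{jk}(\lambda)|\le M_j,
\end{equation}
where the $c_{jk}$ are rational functions.
\end{lemma}

\begin{proof}
Put $K=R(\mu)$, $z=\mu-\lambda$ and $\nu_n=(\mu-\lambda_n)^{-1}$, so that $R(\lambda)=K(I-zK)^{-1}$. For a trace class operator one has \cite[Chapter V, Theorem 5.1]{GK}
$$\|(I-zK)^{-1}\|\le\prod_n(1+|z|s_n)\prod_n|1-z\nu_n|^{-1}.$$
The first product is at most $\exp(C|z|^{1/b})$. So is the part of the second product where $|z\nu_n|\le1/2$. There remain at most $Cj^{1/b}$ factors, for which $|1-z\nu_n|=|\lambda-\lambda_n||\nu_n|\ge1/(Cj^2)$. This proves the first claim.

Let $\Delta$ be the characteristic polynomial of $A_j$. By the Cayley--Hamilton theorem, the identity in \eqref{CH} holds with
$$\sum_kc_{jk}(\lambda)x^k=\frac{\Delta(\lambda)-\Delta(x)}{(\lambda-x)\Delta(\lambda)}.$$
The coefficients of $\Delta$ are bounded by $(Cj)^{N_j}$, and $|\Delta(\lambda)|\ge(C_1j)^{-N_j}$.
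\end{proof}

The next lemma gives one step of the feedback.

\begin{lemma}\label{l2}
There is $C_0>0$ with the following property. Let $j\ge2$ and $\Omega_j:=\omega_j+C_0j^a<\infty$. Then there is a control $u\in C_c^\infty((0,1/j);E)$, linear in $\Pi_jy_o$, such that $\|u\|_{C^1}\le e^{\Omega_j}\|y_o\|$ and the solution of \eqref{abs} with $F=0$ satisfies
$$\|y(t)-S(t)y_o\|_Y\le e^{\Omega_j}\|y_o\|\quad(t\le 2/j),\qquad
\|y(t)\|_Y\le e^{\Omega_j-jt}\|y_o\|\quad(t\ge2/j).$$
Moreover,
\begin{equation}\label{step}
\sup_{t>0}\big(\|y(t)\|_Y+\|u(t)\|\big)\le e^{\Omega_j}|y_o|_*,\qquad
|y(\tau)|_*\le e^{\Omega_j-j\tau}|y_o|_*\quad(\tau\ge2/j).
\end{equation}
\end{lemma}

\begin{proof}
Choose $\varepsilon=1/(Cj)\le1/j$ such that $\varepsilon|\lambda|\le1/4$ on $\Sigma_j$. Rescaling a Gevrey bump function, we get $\vartheta\ge0$ with support in $(0,\varepsilon)$, integral one, and $|\vartheta^{(k)}|\le(Cj)^{k+1}k!^2$. This bound is at most $M_j$ for $k\le N_j$. The Laplace transform satisfies $|\hat\vartheta-1|\le1/2$ on $\overline{\Sigma}_j$. Integrating over $\partial\Sigma_j$ and using Lemma \ref{l1}, we find $\|\hat\vartheta(A_j)^{-1}\Pi_j\|\le M_j$.

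Let $(u_k)_{k<N_j}$ be the solution of least norm of
$$\sum_kA_j^kB_ju_k=-\hat\vartheta(A_j)^{-1}\Pi_jy_o,$$
and put $u=\sum_k\vartheta^{(k)}u_k$. Then $\|u\|_{C^1}\le M_je^{\omega_j}\|y_o\|$, and \eqref{mild} gives the bound for $t\le2/j$. Also $\int e^{-sA_j}B_ju(s)ds=-\Pi_jy_o$, so $\Pi_jy(1/j)=0$.

The operator $S(s)(I-\Pi_j)$ is the integral of $\frac1{2\pi i}e^{\lambda s}R(\lambda)$ over $\partial(\Sigma\setminus\Sigma_j)$. Its norm from $H$ to $Y$ is therefore at most $M_je^{-js}$ for $s\ge1/j$. This gives the bound for $t\ge2/j$. After increasing $C_0$, we obtain \eqref{step}.
\end{proof}

The obstruction rests on the following real-variable lemma.

\begin{lemma}\label{l3}
Let $p\in L^1(0,2T)$ be nonnegative and vanish on $(T,2T)$. Let $1\le r_n\to\infty$ and $\epsilon_n>0$ be such that
\begin{equation}\label{div}
\int_1^\infty\max_{r_n\le\rho}\log^+\frac1{\epsilon_n}\ \frac{d\rho}{\rho^2}=\infty ,
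\end{equation}
an empty maximum being zero. Suppose that there are $\nu\ge1$ and $C_2>0$ such that, for all $n$, almost all $t\in(0,2T)$ and all $s\in(0,t)$,
\begin{equation}\label{key}
\Big(\int_s^tp\Big)^\nu\le e^{C_2r_n^a+r_n(t-s)}\big(p(t)+e^{-r_nt}+\epsilon_n\big).
\end{equation}
Then $p=0$ almost everywhere.
\end{lemma}

\begin{proof}
Extend $p$ by zero, put $I(s)=\int_s^\infty p$, and suppose that $I(s_0)>0$ for some $s_0\in(0,T)$. Replace $\epsilon_n$ by $\max(\epsilon_n,e^{-s_0r_n})$. This preserves \eqref{key}. It clearly preserves \eqref{div} if only finitely many terms change. If infinitely many change, every tail of the new integral is at least $s_0$, so \eqref{div} holds again. For $t\ge s_0$, the last factor in \eqref{key} is now at most $p(t)+2\epsilon_n$.

Let $\ell_k=(4\nu)^k$ and $\bar r_k=\min\{r_n:\epsilon_n\le e^{-\ell_k}\}$, $k\ge0$. Then $\ell_k\le s_0\bar r_k$. The maximum in \eqref{div} is at most $1+\sum_{\bar r_k\le\rho}\ell_{k+1}$, so $\sum\ell_k/\bar r_k=\infty$. Define
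$$\tau_k=\frac{\ell_k}{8\bar r_k}\quad\text{if }C_2\bar r_k^{\,a}\le\frac{\ell_k}4,\qquad \tau_k=0\quad\text{otherwise}.$$
In the second case $\ell_k/\bar r_k\le C\ell_k^{1-1/a}$, which is summable. Hence $\sum\tau_k=\infty$.

We claim that, for all large $k$ and all $s\ge s_0$,
\begin{equation}\label{delay}
I(s)\ge e^{-\ell_{k-1}}\quad\Longrightarrow\quad I(s+\tau_k)\ge e^{-\ell_k}.
\end{equation}
Suppose this fails. Then $\tau_k>0$, $s+2\tau_k<2T$, and $\int_s^{s+\tau_k}p\ge\frac12e^{-\ell_{k-1}}$. Moreover, $p(t)\le e^{-\ell_k}/\tau_k$ on a subset of $(s+\tau_k,s+2\tau_k)$ of positive measure. Apply \eqref{key} at such a point $t$, with the index which realizes $\bar r_k$. We obtain
$$2^{-\nu}e^{-\ell_k/4}\le(2+1/\tau_k)\,e^{-\ell_k/2}.$$
Since $1/\tau_k\le C\ell_k^{1/a}$, this is false for large $k$. So \eqref{delay} holds.

Starting from $s_0$ and a large $k_0$, we deduce that $I(s_0+\tau_{k_0}+\dots+\tau_k)>0$ for all $k\ge k_0$. This contradicts $I(T)=0$.
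\end{proof}

We can now state the general criterion.

\begin{theorem}\label{t1}
Under {\rm(H1)} and {\rm(H2)}, the following statements are equivalent.
\begin{itemize}
\item[(i)] $\sum_j\omega_j/j^2<\infty$.
\item[(ii)] For all $T>0$ and $m>1$, there are times $0=t_0<t_1<\cdots$, with limit $t_\infty\le T$, and finite-rank operators $W(t)\in\mathcal L(H,E)$, such that the feedback
$$u(t)=W(t)y(t_k)\quad(t_k\le t<t_{k+1}),\qquad u(t)=0\quad(t\ge t_\infty)$$
has the following property. For every $F$ of order $m$, and every $y_o$ small enough in $\DA$, the closed-loop equation \eqref{abs} has a unique solution $y\in C([0,T];Y)$, the control is continuous, and
$$y(T)=0,\qquad\|y(t)\|_Y+\|u(t)\|\le C\|y_o\|_{\DA}.$$
\item[(iii)] For every bounded continuous $g:[0,\infty)\to H$, and $F(t,y)=\|y\|^2g(t)$, each $y_o$ small enough in $\DA$ can be steered to zero in some finite time.
\end{itemize}
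\end{theorem}

\begin{remark}
In (iii), the control may depend on $g$, and neither its size nor its duration is restricted. So, under (H1)--(H2), this freedom gains nothing over a single linear feedback acting in arbitrarily short time. The equivalence also shows that (i) does not depend on the choice of the $\rho_j$.
\end{remark}

\begin{proof}
(i)$\Rightarrow$(ii). Fix $\eta\in(0,1)$ such that $\beta:=m(1-\eta)>1$. Let $\ell_k=\beta^k\ell_0$, with $\ell_0$ large. Let $j_k$ be the largest $j$ with $\Omega_j\le\eta\ell_k$, and put $\tau_k=\beta\ell_k/j_k$. Then
$$\sum_k\tau_k\le2\beta\sum_k\ell_k\sum_{j>j_k}\frac1{j^2}
=2\beta\sum_{j>j_0}\frac1{j^2}\sum_{\eta\ell_k<\Omega_j}\ell_k
\le C\sum_{j>j_0}\frac{\Omega_j}{j^2}.$$
The right-hand side tends to zero as $\ell_0\to\infty$. Fix $\ell_0\ge2/(1-\eta)$ such that $j_0\ge2$ and $\sum\tau_k\le\min(1,T)$. Put $t_{k+1}=t_k+\tau_k$. On $[t_k,t_{k+1})$, use the control of Lemma \ref{l2} with $j=j_k$ and initial state $y(t_k)$. Note that $\tau_k\ge2/j_k$.

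Let $\delta=e^{\ell_0}|y_o|_*<1/2$. We prove by induction that $|y(t_k)|_*\le\delta e^{-\ell_k}$, provided $\delta$ is small in terms of $C_F$. On $[t_k,t_{k+1}]$, write $y=\bar y+z$, where $\bar y$ is the linear solution and $z(t)=\int_{t_k}^tS(t-s)F(s,y(s))ds$. By \eqref{step},
$$\|\bar y(t)\|_Y+\|u(t)\|\le r:=\delta e^{-(1-\eta)\ell_k},\qquad
|\bar y(t_{k+1})|_*\le re^{-\beta\ell_k}\le\tfrac12\delta e^{-\ell_{k+1}}.$$
The contraction principle gives a unique local solution $z$. As long as $\|y\|_Y\le2r$, estimate \eqref{star} yields
$$\|z(t)\|_Y\le|z(t)|_*\le CC_F(2\delta)^me^{-\ell_{k+1}}\le\tfrac12\delta e^{-\ell_{k+1}}\le r/2 .$$
So the solution extends to $t_{k+1}$ with $\|y\|_Y\le2r$, and the induction closes. In particular $y(t)$ and $u(t)$ tend to zero as $t\to t_\infty$, and they stay at zero afterwards.

(ii)$\Rightarrow$(iii) is clear, since $\|y\|^2g(t)$ has order $2$.

(iii)$\Rightarrow$(i). We first locate the weakly controlled directions in strips of bounded width. Put $\Lambda_n=\Pi_n-\Pi_{n-1}$, with $\Pi_0=0$ and $\Sigma_0=\emptyset$. Below, $n$ runs over the indices with $\Lambda_n\ne0$. For $t\in\mathbb R$, let
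\begin{equation}\label{G}
G_n(t)=e^{t(A_n+n)}\Lambda_n=\frac1{2\pi i}\int_{\partial(\Sigma_n\setminus\Sigma_{n-1})}e^{(\lambda+n)t}R(\lambda)d\lambda .
\end{equation}
On this contour $|\re\lambda+n|\le\mu+1$, so $\|G_n(t)\|\le M_ne^{(\mu+1)|t|}$. Define
$$\epsilon_n=\min_{\psi\in\Lambda_n^*H,\ \|\psi\|=1}\ \sup_{t\in\mathbb R}e^{-(\mu+1)|t|}\|(G_n(t)B_n)^*\psi\|,$$
the minimum being over real vectors, and let $\psi_n$ be a minimizer. We claim that
\begin{equation}\label{loc}
\min_{n\le j}\epsilon_n\le M_j\sigma_j\qquad\text{if }N_j>0.
\end{equation}
Take a real unit vector $\psi\in H_j$ with $\|\mathcal K_j^*\psi\|=\sigma_j$. By \eqref{CH}, we have $|\langle R(\lambda)B_jv,\psi\rangle|\le M_j\sigma_j\|v\|$ on all the contours in \eqref{G} with $n\le j$. Integrating,
$$|\langle G_n(t)B_nv,\Lambda_n^*\psi\rangle|=|\langle G_n(t)B_jv,\psi\rangle|\le M_j\sigma_je^{(\mu+1)|t|}\|v\|.$$
Since $\sum_{n\le j}\langle\Lambda_n\psi,\psi\rangle=1$, some $n\le j$ satisfies $\|\Lambda_n^*\psi\|\ge1/j$. This proves \eqref{loc}.

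Next we choose $g$. Let $\phi_n(t)=G_n(-t)^*\psi_n$. Since $G_n(t)^*\phi_n(t)=\psi_n$, both $\|\phi_n(t)\|$ and its inverse are at most $M_ne^{(\mu+1)|t|}$. Put
$$g(t)=\sum_n\gamma_n\frac{\Lambda_n\phi_n(t)}{\|\phi_n(t)\|},\qquad \gamma_n=\frac1{n^2\|\Lambda_n\|}\ge M_n^{-1}.$$
This function is bounded and continuous. Because $\Lambda_k^*\phi_n=\delta_{kn}\phi_n$, we have $\langle g(t),\phi_n(t)\rangle=\gamma_n\|\phi_n(t)\|$.

Suppose that $y_o$ is steered to zero in time $T$, with $F=\|y\|^2g$, and extend $y$ and $u$ by zero. By \eqref{ode}, the function $z_n=\langle y,\phi_n\rangle$ satisfies
\begin{equation}\label{zn}
\frac{dz_n}{dt}=-nz_n+\langle G_n(-t)B_nu,\psi_n\rangle+\gamma_n\|\phi_n\|\,\|y\|^2 .
\end{equation}
Assume that (i) fails. If $\epsilon_n=0$ for some $n$, then \eqref{zn} and $z_n(T)=0$ force $\langle y_o,\psi_n\rangle\le0$. Otherwise, \eqref{loc} shows that \eqref{div} holds with $r_n=n$. Integrating \eqref{zn}, we get for almost all $t<2T$
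$$\int_0^te^{-n(t-s)}\|y(s)\|^2ds\le CM_n\big(\|y(t)\|+e^{-nt}\|y_o\|+\epsilon_n\|u\|_{L^1}\big),$$
with $C$ depending on $T$. By the Schwarz inequality, $p=\|y\|$ satisfies \eqref{key} with $\nu=2$. Lemma \ref{l3} gives $y=0$, so $\langle y_o,\psi_n\rangle=z_n(0)=0$ for all $n$.

In both cases there is $n$ such that none of the states $\delta\Lambda_n\psi_n\in\DA$, $\delta>0$, can be steered to zero. So (iii) fails.
\end{proof}

\begin{remark}\label{rlin}
If $F=0$, the last term of \eqref{zn} is absent. A control which steers $y_o$ to zero in time $T$ then satisfies
$$|\langle y_o,\psi_n\rangle|\le e^{(n+\mu+1)T}\epsilon_n\|u\|_{L^1}.$$
If all $y_o\in H$ can be steered to zero in time $T$, the Banach--Steinhaus theorem and \eqref{loc} give $\omega_j\le Tj+Cj^a$. Thus null controllability of the linear equation in every time implies $\omega_j=o(j)$.
\end{remark}

\section{Null controllability of the equations \eqref{heat} and \eqref{model}}

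Let $H=L^2(0,\pi)$, $Y=C[0,\pi]$, $E=\mathbb R$ and $Ly=y''+cy$. Put $Z=\{y\in H^2(0,\pi):Uy=0\}$, and let $A$ be the restriction of $L$ to $Z\cap\ker V$. We call the pair $(U,V)$ \emph{parabolic} if (H1) holds. This is so whenever $A$ generates an analytic semigroup on $H$, because $\|y\|_Y\le C\|y\|^{3/4}\|y\|_{H^2}^{1/4}$. Condition (H2) then holds with $b=2$, since $R(\mu)$ maps into $H^2$.

As $\mu$ is not an eigenvalue, there is a unique $D\in H^2$ with $LD=\mu D$, $UD=0$ and $VD=1$. With this choice, \eqref{heat} takes the form \eqref{abs}, and $f$ defines a map $F$ of order $m$.

Write $\lambda=c-\xi^2$, and set
$$\mathsf c_\lambda(x)=\cos\xi x,\quad \mathsf s_\lambda(x)=\frac{\sin\xi x}{\xi},\quad
P(\lambda)=U\mathsf c_\lambda,\quad Q(\lambda)=U\mathsf s_\lambda,$$
$$d=\big(|P|^2+|Q|^2\big)^{1/2},\qquad \omega_U(\rho)=\max_{|\lambda|\le\rho}\log^+\frac1{d(\lambda)} .$$

\begin{lemma}\label{l4}
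If $(U,V)$ is parabolic and $j\ge2$, then
$$\omega_U(j-1)\le\omega_j+Cj^a,\qquad\omega_j\le3\omega_U(Cj)+Cj^a .$$
\end{lemma}

\begin{proof}
In each inequality we may assume that the right-hand side is finite.

Let $\hat y(\lambda)$ be the Laplace transform of the solution in Lemma \ref{l2}. By \eqref{mild}, we have $\hat y(\lambda)\in Z$ and $(\lambda-L)\hat y(\lambda)=y_o$ for $\re\lambda>\mu$. By analytic continuation, the same holds for $\re\lambda>-j$. For $|\lambda|\le j-1$, Lemma \ref{l2} and this equation give $\|\hat y(\lambda)\|_{H^2}\le M_je^{\omega_j}\|y_o\|$.

Fix $w\in H^2$ with $Uw=1$, and take $y_o=(\lambda-L)w$. Then $w-\hat y(\lambda)=k_1\mathsf c_\lambda+k_2\mathsf s_\lambda$. The coefficients are the Cauchy data at $0$, so they are bounded by $M_je^{\omega_j}$. Since $k_1P+k_2Q=1$, the first inequality follows.

For the second, let $J_\lambda h$ be the solution of $(\lambda-L)y=h$, $y(0)=y'(0)=0$. The functions $\mathsf c_\lambda$, $\mathsf s_\lambda$ and $J_\lambda$ are entire in $\lambda$. Together with their first derivatives in $\lambda$, they are bounded by $Ce^{C\sqrt{|\lambda|}}$, in $H^2$ and in $\mathcal L(H,H^2)$ respectively. Where $d\ne0$, the operator $\lambda-L:Z\to H$ has the smooth right inverse
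$$X_0(\lambda)h=J_\lambda h-d^{-2}\big(\overline P\mathsf c_\lambda+\overline Q\mathsf s_\lambda\big)\,UJ_\lambda h .$$
The kernel of $\lambda-L$ in $Z$ is spanned by $e_\lambda=Q\mathsf c_\lambda-P\mathsf s_\lambda$, whose Cauchy data have norm $d$.

Take a smooth cut-off $\zeta$ on $\Sigma_j$, with $|\nabla\zeta|\le Cj$, equal to $0$ within distance $c_0/(4j)$ of the boundary and to $1$ beyond distance $c_0/(2j)$. Put $X=\zeta X_0+(1-\zeta)R$. Since $(\lambda-L)X=I$, the derivative $\bar\partial X$ takes values in that kernel. Thus, for $h\in H$,
\begin{equation}\label{dbar}
\bar\partial X(\lambda)h=v(\lambda)e_\lambda,\qquad|v(\lambda)|\le M_je^{3\omega_U(Cj)}\|h\|,
\end{equation}
and $v$ vanishes outside the support of $\zeta$. Here two powers of $1/d$ come from $\bar\partial X_0$, and one from the division by $e_\lambda$. For $h\in H_j$, Green's formula gives
$$h=\frac1{2\pi i}\int_{\partial\Sigma_j}\Pi_jX(\lambda)h\,d\lambda=\frac1\pi\int_{\Sigma_j}v(\lambda)\,\Pi_je_\lambda\,d^2\lambda,$$
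where $d^2\lambda$ is the area measure.

The relation $Le_\lambda=\lambda e_\lambda$ implies $(\lambda-A_j)\Pi_je_\lambda=B_jVe_\lambda$. Hence, by \eqref{CH}, for $\lambda\in\partial\Sigma_j$ the vector $\Pi_je_\lambda$ lies in the image under $\mathcal K_j$ of a ball of radius $M_j$. Cauchy's formula extends this to the support of $\zeta$. Therefore $h$ lies in the image of a ball of radius $M_je^{3\omega_U(Cj)}\|h\|$. This bounds $1/\sigma_j$, for every $j\ge1$, and proves the second inequality.
\end{proof}

\begin{theorem}\label{t2}
Let $(U,V)$ be parabolic.
\begin{itemize}
\item[(a)] For $f=0$, every $y_o\in L^2(0,\pi)$ can be steered to zero in every time $T>0$ if and only if $\omega_U(\rho)=o(\rho)$. The control may then be taken in $C_c^\infty(0,T)$.
\item[(b)] Statements {\rm(ii)} and {\rm(iii)} of Theorem \ref{t1} hold if and only if
\begin{equation}\label{B}
\int_1^\infty\frac{\omega_U(\rho)}{\rho^2}\,d\rho<\infty .
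\end{equation}
In particular, under \eqref{B}, for given $T>0$ and $m>1$, one sampled linear feedback steers to zero in time $T$ all data of \eqref{heat} which are small enough in $\DA$, for every $f$ as in Section 1.
\end{itemize}
\end{theorem}

\begin{proof}
Part (b) follows from Lemma \ref{l4} and Theorem \ref{t1}. Necessity in (a) follows from Lemma \ref{l4} and Remark \ref{rlin}.

Assume that $\omega_U(\rho)=o(\rho)$. Define $X$ as above, but on all of $\Sigma$, with a cut-off of bounded gradient which passes from $0$ to $1$ between the distances $1/4$ and $1/2$ from $\partial\Sigma$. Define $v$ by the identity in \eqref{dbar}, with $h=y_o$. Both $X$ and $v$ are bounded by $Ce^{o(|\lambda|)}$. Applying Green's formula on $\Sigma_j$ and letting $j\to\infty$, we find
$$S(t)y_o=\frac1\pi\int_\Sigma e^{\lambda t}v(\lambda)e_\lambda\,d^2\lambda,\qquad t>0.$$
Expand $e_\lambda=\sum_{n\ge0}\lambda^nw_n$. Then $w_n\in Z$, $Lw_0=0$ and $Lw_n=w_{n-1}$. Cauchy's estimates give $\|w_n\|_{H^2}\le C^{n+1}/n!^2$. On compact subsets of $t>0$, we have $\int_\Sigma|\lambda^ne^{\lambda t}v|\,d^2\lambda\le C^{n+1}n!$. So the function $\varphi(t)=\frac1\pi\int_\Sigma e^{\lambda t}v\,d^2\lambda$ is analytic for $t>0$, and $S(t)y_o=\sum_n\varphi^{(n)}(t)w_n$.

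Let $\chi$ be a Gevrey function of order $3/2$, equal to $1$ on $[0,T/2]$ and to $0$ near $T$. The series
$$y(t)=\re\sum_n(\chi\varphi)^{(n)}(t)\,w_n$$
converges in $C^\infty((0,T];Z)$ and solves $y_t=Ly$. It equals $S(t)y_o$ for $t\le T/2$ and vanishes near $T$. The required control is $u=Vy$.
\end{proof}

We come to the particular case \eqref{model}.

\begin{theorem}\label{t3}
Let $c\in\mathbb R$, $m>1$, and let $\theta\in(0,1)$ be irrational.
\begin{itemize}
\item[(a)] The linearization of \eqref{model} at zero is null controllable in every time if and only if $q_j^{-2}\log q_{j+1}\to0$.
\item[(b)] Suppose that \eqref{brjuno} holds, and let $T>0$. Then every $y_o$ which is small enough in $H^2(0,\pi)$ and satisfies the homogeneous boundary conditions is steered to zero in time $T$ by the feedback of Theorem \ref{t1}.
\item[(c)] Suppose that \eqref{brjuno} fails. Let $y\in L^m((0,\infty)\times(0,\pi))$ satisfy the differential equation in \eqref{model} in the sense of distributions, and the integral condition for almost all $t$. If $y$ vanishes for $t>T$, for some $T$, then $y\equiv0$.
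\end{itemize}
\end{theorem}

\begin{remark}
Part (c) makes no assumption on the boundary values, so it applies to any control. For the number \eqref{theta}, we have $q_j^{-2}\log q_{j+1}\sim1/j$, so the linearized equation is null controllable in every time while (c) applies. Taking $c=1$, $m=2$ and changing the sign of $y$, we get the same conclusions for the Fisher--KPP equation $y_t=y''+y-y^2$.
\end{remark}

\begin{proof}
We first check parabolicity. Let $\lambda=c+s^2$, with $|\arg s|\le3\pi/8$ and $|s|$ large. If $R_0$ is the resolvent of $L$ with Dirichlet conditions, then
\begin{equation}\label{res}
R(\lambda)h=R_0h-\frac{UR_0h}{U(\sinh sx)}\,\sinh sx .
\end{equation}
We have $\|R_0h\|_Y\le C|s|^{-3/2}\|h\|$ and $|UR_0h|\le C|s|^{-2}\|h\|$. The denominator equals $(\cosh\pi s+\cosh\theta\pi s-2)/s$, and its modulus is at least $e^{\pi\re s}/(4|s|)$. So (H1) holds with $\gamma=1/2$, $\kappa=1$ and $\mu$ large.

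Next we estimate $\omega_U$. With $\alpha_\pm=\pi\xi(1\pm\theta)/2$, a direct computation gives
$$\sin\alpha_+\cos\alpha_-=\xi P/2,\qquad\cos\alpha_+\cos\alpha_-=1-\xi^2Q/2 .$$
Let $|\xi|\ge1$, and suppose that $\varepsilon=|\xi|^2d$ is small. Squaring and adding, we get $\cos^2\alpha_-=1+O(\varepsilon)$, and so $\sin\alpha_\pm=O(\sqrt\varepsilon)$. Hence $\alpha_\pm/\pi$ are within $O(\sqrt\varepsilon)$ of two integers. By the second identity, these have the same parity. It follows that $\xi$ and $\theta\xi$ are within $O(\sqrt\varepsilon)$ of even integers. Therefore
$$C|\xi|^2d(\lambda)\ge\min_{1\le n\le|\xi|}\dist(n\theta,\mathbb Z)^2,\qquad|\xi|\ge1 .$$
The same identities show that $d\ne0$ for $0<|\xi|\le1$, and $P>0$ at $\xi=0$. Conversely, $d\le C\dist(n\theta,\mathbb Z)$ at $\xi=2n$, $n\ge1$.

For $j\ge1$ and $q_j\le N<q_{j+1}$, the minimum of $\dist(n\theta,\mathbb Z)$ over $1\le n\le N$ is $|q_j\theta-p_j|$, which lies between $1/(2q_{j+1})$ and $1/q_{j+1}$; see \cite{Kh}. Put $\Theta(\rho)=\log q_{j+1}$ for $q_j^2\le\rho<q_{j+1}^2$. We have shown that, for large $\rho$,
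\begin{equation}\label{Theta}
\Theta(\rho/5)-C\le\omega_U(\rho)\le2\Theta(2\rho)+C\log\rho .
\end{equation}
Since $\sum q_{j+1}^{-2}\log q_{j+1}<\infty$, the integral $\int^\infty\Theta(\rho)\rho^{-2}d\rho$ converges exactly when \eqref{brjuno} holds. So (a) and (b) follow from Theorem \ref{t2}.

We turn to (c). For large $j$, put $q=q_j$, $\tilde q=p_j/\theta$ and $r_j=4q^2-c\ge1$. Let $\mathbf 1$ be the indicator function of $(0,\theta\pi)$, and consider the nonnegative function
$$\psi_j(x)=\frac{\sin^2qx}{q^2}+\mathbf 1(x)\,\frac{\sin^2\tilde qx}{\tilde q^2}.$$
It belongs to $W^{2,\infty}(0,\pi)$, since $\tilde q\theta$ is an integer. It vanishes, with its derivative, at $0$ and $\pi$. Moreover,
$$L\psi_j+r_j\psi_j=2(1+\mathbf 1)+4\Big(\frac{q^2}{\tilde q^2}-1\Big)\mathbf 1\,\sin^2\tilde qx .$$
By the integral condition, the first term on the right is orthogonal to $y(t)$. The second is bounded by $12/q_{j+1}$, because $|q/\tilde q-1|\le1/q_{j+1}$.

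Let $m'=m/(m-1)$. As $\psi_j\in W_0^{2,m'}(0,\pi)$, we may use it as a test function. With $z_j=\int_0^\pi y\psi_j\,dx$ and $p(t)=\|y(t)\|_{L^1}$, we obtain
$$\frac{dz_j}{dt}+r_jz_j\ge\frac1{q^2}\int_0^\pi|y|^m\sin^2qx\,dx-\frac{12}{q_{j+1}}p,\qquad|z_j|\le2p\quad\text{a.e.}$$
After an arbitrarily small forward shift of the time origin, we may assume that $z_j(0)$ is bounded uniformly in $j$. Integrating, we get for almost all $t$ and all $s<t$
$$\int_s^t\!\!\int_0^\pi|y|^m\sin^2qx\le Cq^2e^{r_j(t-s)}\Big(p(t)+e^{-r_jt}+\frac1{q_{j+1}}\Big).$$
Take $\nu=m+2m'$. H\"older's inequality on $(s,t)\times(0,\pi)$ gives
$$\int_s^tp\le\Big(\iint|y|^m\sin^2qx\Big)^{\frac1\nu}\Big(\iint|y|^m\Big)^{\frac1m-\frac1\nu}\Big(\iint|\sin qx|^{-\frac{2m'}\nu}\Big)^{\frac1{m'}}.$$
For $t<2T$, the last two factors are bounded independently of $j$. Thus \eqref{key} holds with $\epsilon_j=1/q_{j+1}$. Condition \eqref{div} holds because \eqref{brjuno} fails. By Lemma \ref{l3}, $y=0$.
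\end{proof}

\section{Other examples}\label{s4}

\noindent 1) \emph{The conditions of \cite{Mu}.} Let $Vy=y(0)$ and
$$Uy=\pm y'(0)+y'(\pi)+\alpha y(\pi),\qquad\alpha\ne0.$$
In \eqref{res} we now have $|UR_0h|\le C|s|^{-1/2}\|h\|$ and $|U(\sinh sx)|\ge|s|e^{\pi\re s}/4$, so the pair is parabolic. One checks that
$$P^2+\xi^2(Q^2\mp2Q)=\alpha^2 .$$
Hence $\omega_U(\rho)=O(\log\rho)$, and \eqref{B} holds. For small data in $\DA$, a sampled feedback therefore replaces the exponential decay of \cite{Mu} by extinction in any prescribed time.

\medskip
\noindent 2) \emph{The cost of linear null controls may be very large.} In \eqref{model}, take $\log q_{j+1}\sim q_j^2/j^2$, so that \eqref{brjuno} holds. Let $K(T)$ be the cost, in $L^2(0,T)$, of the null controls of the linearized equation. Remark \ref{rlin} with $y_o=\psi_n$, together with \eqref{loc} and Lemma \ref{l4}, gives
$$\omega_U(\rho)\le\log^+K(T)+T\rho+C\rho^a,\qquad T\le1\le\rho.$$
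Taking $\rho=5q_j^2$ in \eqref{Theta}, we get $\log K(1/(10j^2))\ge\frac13\log q_{j+1}$ for large $j$. So $K(T)$ is not bounded by any finite tower of exponentials of $1/T$. Nevertheless, the semilinear equation is locally null controllable in every time.

\medskip
\noindent 3) \emph{A purely local problem.} Let $x_0\in(0,\pi)$ and $m>1$. Consider the heat equation with a point control and a nonlinear flux,
\begin{equation}\label{point}
y_t-y''=u(t)\delta_{x_0},\qquad-y'(t,0)=|y(t,0)|^m,\qquad y'(t,\pi)=0 .
\end{equation}
Solutions are understood in the mild sense. Put $\omega(\rho)=\max_{n^2\le\rho}\log(1/|\cos nx_0|)$. It is classical that the linearized equation is null controllable in every time if $\omega(\rho)=o(\rho)$; see \cite{FR,Do}.

\begin{theorem}\label{t4}
If $\int_1^\infty\omega(\rho)\rho^{-2}d\rho<\infty$, then, for each $T>0$, all data small enough in $H^1(0,\pi)$ can be steered to zero in time $T$ in \eqref{point}.

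Suppose instead that $\omega$ is finite and the integral diverges. If a solution with $y_o\in L^2(0,\pi)$, $u\in L^1(0,T)$ and $y(\cdot,0)\in L^m(0,T)$ satisfies $y(T)=0$, then $y_o=0$.
\end{theorem}

\begin{remark}
Take $x_0=\theta\pi$, with $\theta$ given by \eqref{theta}. Since $|\cos nx_0|\ge\dist(2n\theta,\mathbb Z)$, we have $\omega(\rho)=o(\rho)$. For odd $j$, the integer $q_j$ is even and $p_j$ is odd, so $|\cos(q_jx_0/2)|\le2/q_{j+1}$. Hence the integral diverges, and the linear test fails for \eqref{point} as well.
\end{remark}

\begin{proof}
Let $A$ be the Neumann Laplacian on $H=(H^1(0,\pi))'$, with domain $H^1$, and let $Y=C[0,\pi]$. The cosine expansion gives (H1) with $\gamma=1/4$, and (H2) with $b=2$. Equation \eqref{point} is \eqref{abs} with $D=R(\mu)\delta_{x_0}$ and $F=|y(0)|^m\delta_0$. Take $\rho_j=j+1/2$.

In an orthonormal eigenbasis, $\mathcal K_j$ is the product of a diagonal matrix, with entries comparable in modulus to $|\cos nx_0|/(1+n)$, and of the Vandermonde matrix with nodes $-n^2$, $n^2\le j$. The latter is bounded by $M_j$, and by Lagrange interpolation so is its inverse. Thus $\omega_j=\omega(j)+O(j^a)$, and Theorem \ref{t1} gives the first claim.

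For the second, put $z(t)=y(t,0)$ and $J(r)=\int_0^Te^{rt}|z|^mdt$. Extend the solution by zero, take the Laplace transform at $\lambda=-\xi^2$, and evaluate at $x=0$. The Green function there is $-\cos\xi(\pi-x)/(\xi\sin\pi\xi)$. By analytic continuation, for all $\xi\in\mathbb C$,
\begin{equation}\label{lap}
\xi\sin(\pi\xi)\,\hat z(\lambda)+\cos(\pi\xi)J(\xi^2)+\cos(\xi(\pi-x_0))\,\hat u(\lambda)=-\int_0^\pi y_o\cos\xi(\pi-x)\,dx .
\end{equation}
At $\xi=n$, this gives $J(n^2)\le C+|\cos nx_0|\,|\hat u(-n^2)|$.

Suppose that $z\ne0$, so that $J(r)\to\infty$ as $r\to\infty$. Let $n$ be large, with $|\cos nx_0|\le n^{-2}$. On the circle $|\xi-n|=1/n$, we have $|\cos\xi(\pi-x_0)|\ge1/(Cn)$ and $\re\xi^2\le n^2+3$. So \eqref{lap}, the maximum principle and H\"older's inequality give
$$|\hat u(-n^2)|\le Cn\big(1+J(n^2)+J(mn^2)^{1/m}\big).$$
After absorbing the smaller terms, we obtain $J(n^2)\le Cn|\cos nx_0|\,J(mn^2)^{1/m}$.

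The function $h(r)=r^{-1}\log(J(r)/J(0))$ is nondecreasing, by H\"older's inequality, and takes values in $(0,T]$. The last estimate implies
$$\frac1{n^2}\log\frac1{|\cos nx_0|}\le h(mn^2)-h(n^2)+C\frac{\log n}{n^2}.$$
This is trivially true also when $|\cos nx_0|>n^{-2}$. Let $\varpi_k$ be the maximum of $\log(1/|\cos nx_0|)$ over $m^k\le n^2<m^{k+1}$, or zero if there is no such $n$. For large $k$,
$$m^{-k-1}\varpi_k\le h(m^{k+2})-h(m^k)+Ckm^{-k},$$
so $\sum m^{-k}\varpi_k<\infty$. Since $\omega(\rho)\le\sum_{m^k\le\rho}\varpi_k$, the integral converges, a contradiction.

Hence $z=0$. By \eqref{lap}, the entire function $\hat u$ is then a quotient of two entire functions of $\lambda$ of order at most $1/2$, so its own order is at most $1/2$. It is bounded on the imaginary axis, hence constant by the Phragm\'en--Lindel\"of theorem. It tends to zero at $+\infty$, so it vanishes. Now \eqref{lap} gives $y_o=0$.
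\end{proof}

\section{Conclusions}

For the heat equation with a parabolic pair of Stieltjes boundary conditions, one explicit function $\omega_U$ decides both problems. The linear equation is null controllable in every time exactly when $\omega_U(\rho)=o(\rho)$. Local null controllability survives all perturbations of order greater than one exactly when $\omega_U(\rho)/\rho^2$ is integrable at infinity. Theorem \ref{t1} gives the second statement, in terms of Kalman matrices, for all systems satisfying (H1) and (H2). For \eqref{model} and \eqref{point}, the same threshold holds for a single pointwise power, and the gap between the two conditions makes the linear test fail.

Two questions remain open here. We do not know whether, for every parabolic pair violating \eqref{B}, the obstruction can be produced by a pointwise term $f(t,x,y)$. Also, our proof uses the sign of $|y|^m$, so it does not decide the case of an odd nonlinearity, such as $y^3$, when \eqref{brjuno} fails.

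\end{document}
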